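# A SHORT PROOF OF STABILITY FOR NON-NEGATIVE GAUSSIAN SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eftekhari, Tanner, Thompson, Toader and Tyagi proved that every non-negative measure consistent with noisy Gaussian samples of finitely many point sources is close to those sources. They assume that the sources are separated and away from the ends of the interval, with a sample at each end and a close pair of samples near each source. We give a short, self-contained proof under the same assumptions. Laguerre's argument for the rule of signs factors the dual polynomial, and one diagonal dominance estimate bounds its coefficients. No determinants, eigenvalue bounds or limits of coalescing nodes are needed. All constants are explicit, and an example shows that their exponential dependence on the inverse squared width of the window cannot be avoided.

***Index Terms***— Super-resolution, non-negative measures, dual polynomials, rule of signs.

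## 1. PROBLEM SETUP

Super-resolution asks for the positions and weights of point sources that are seen only through a few blurred and noisy samples. Let $I=[0,1]$, and represent the sources by
$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i>0,\qquad 0<t_1<\dots<t_k<1 .$$
Given continuous windows $\phi_1,\dots,\phi_m$, the data are $y_j=\int_I\phi_j\,\mathrm dx+\xi_j$, with $\|\xi\|_2\le\delta$. We study the feasibility program
$$\text{find } z\ge0\ \text{ subject to }\ \sum_{j=1}^m\Big|y_j-\int_I\phi_j\,\mathrm dz\Big|^2\le\delta^2 \tag{1}$$
over finite Borel measures on $I$. By the triangle inequality, each solution $\hat x$ satisfies
$$\sum_{j=1}^m\Big|\int_I\phi_j\,\mathrm d(\hat x-x)\Big|^2\le(2\delta)^2. \tag{2}$$
The main theorem of Eftekhari et al. [1, Theorem 2] concerns Gaussian windows. It says that $\hat x$ has mass close to $a_i$ near $t_i$ and little mass elsewhere. Our purpose is to prove it by elementary means.

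### 1.1. Comparison with earlier proofs

Recovery of non-negative sources from exact samples was derived from the theory of Chebyshev systems by De Castro and Gamboa [3] and Schiebinger et al. [4]. The stability theorem of [1] is proved in the companion paper [2]. The difficulty is to find a *dual polynomial*: a combination of the windows that vanishes at the sources, is bounded below away from them, and has controlled coefficients.

For this purpose [2] introduces T\*-systems, which prescribe the sign of a determinant and the rate at which its minors vanish as nodes coalesce. It verifies this property for Gaussians augmented by a discontinuous function, and then estimates the coefficients through determinants and eigenvalues. The multivariate extensions [5, 6] also use T\*-systems, and we know of no simpler proof in the literature.

We keep two things from [1, 2]: the use of a dual polynomial with prescribed endpoint values, and the short passage from a dual polynomial to stability, which is reproved here as Theorem 5. We replace the construction and the estimates, using two known ideas.

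The first is Laguerre's observation that dividing a Laplace transform by a real root factor removes a sign change from the underlying measure [7], [8, Part V]. The resulting factorization is also familiar from exponential B-splines. Duval [9] divides determinants by the same root factors to characterize non-degenerate certificates. The second idea is to interpolate values and slopes through a nearly diagonal system. It is due to Candès and Fernandez-Granda [10], and was adapted to pairs of Gaussian samples by Bernstein and Fernandez-Granda [11].

Our contribution is to observe that these two ideas suffice. Once its roots and one Gaussian factor are divided out, each half of the dual polynomial is monotone, so its lower bound can be read off at an endpoint.

## 2. STABILITY BOUNDS FOR GAUSSIAN WINDOW

Let $T=\{t_1,\dots,t_k\}$, and let $\Delta$ be the least distance between two points of $T\cup\{0,1\}$. As in [2], fix $0<\epsilon\le\Delta/2$. Put
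$$T_{i,\epsilon}=(t_i-\epsilon,t_i+\epsilon),\qquad T_\epsilon^C=I\setminus\bigcup_i T_{i,\epsilon}.$$
The Gaussian windows at the samples $s_1<\dots<s_m$ are
$$\phi_j(t)=g(t-s_j),\qquad g(t)=e^{-t^2/\sigma^2}.$$

**Conditions 1. (Sources and samples)** For some $0<\eta\le\sigma^2$:

1. $s_1=0$ and $s_m=1$.
2. For each $i$ there are two samples $p_i$ and $p_i+\eta$ with $|p_i-t_i|\le\eta$.
3. The sources and the samples $s_2,\dots,s_{m-1}$ are at distance at least $\sigma\sqrt{\log(1/\eta^3)}$ from $0$ and $1$.
4. $\Delta>\sigma\sqrt{\log(3+4/\sigma^2)}$.

These are the conditions of [1], which refers to [2] for how small $\eta$ must be. There, $\eta\le\sigma^2$ is required together with further upper bounds. We need neither those further bounds nor the equation for the sample proximity $\lambda$ in [1, (11)].

Let $V$ be the span of the $2k+2$ windows centred at the samples named in Properties 1 and 2.

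**Definition 2. (Dual polynomial)** A function $q=\sum_jb_j\phi_j$ is a *dual polynomial of level* $\bar f>0$ if $q\ge0$ on $I$, $q=0$ on $T$, and $q\ge\bar f$ on $T_\epsilon^C$. A triple $(f_0,f_1,\bar f)$ is *admissible* if some such $q\in V$ has $q(0)=f_0$ and $q(1)=f_1$.

**Theorem 3. (Stability for Gaussian windows)** *Under Conditions 1, every solution $\hat x$ of Program (1) satisfies*
$$|\hat x(T_{i,\epsilon})-a_i|\le(4+F)\,\delta+\frac{2\|\hat x\|_{TV}}{\sigma}\,\epsilon\qquad(1\le i\le k), \tag{3}$$
$$\hat x(T_\epsilon^C)\le F\delta, \tag{4}$$
*with*
$$F=\frac{16\,e^{1/(4\sigma^2)}}{\epsilon^2}\Big(\frac2\Delta\Big)^{2k-2}. \tag{5}$$
*Both bounds also hold, for every admissible triple, with*
$$F=8(f_0+f_1)/\bar f. \tag{6}$$

Conditions 1 force $\sigma<1$, so (3) and (4) give the bounds (9) and (10) of [1] with $c_1=4$ and $c_2=2$. Section 4 compares our values of $F$ with the estimate in [1].

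Theorem 3 rests on the following description of the dual polynomials.

**Proposition 4. (Dual polynomials for Gaussian windows)** *Assume Conditions 1 and let $f_0,f_1\ge0$. Exactly one $q=\sum_jb_j\phi_j\in V$ has $q(0)=f_0$, $q(1)=f_1$ and $q=q'=0$ on $T$. It satisfies*
$$\|b\|_1\le2(f_0+f_1), \tag{7}$$
$$q(t)\ge\big[f_0\,(1-t)\,g(t)+f_1\,t\,g(1-t)\big]\prod_{i=1}^k(t-t_i)^2\qquad(t\in I). \tag{8}$$

The remaining step applies to general windows. It is [1, Theorem 5], stated with diagonal dominance as the hypothesis.

**Theorem 5. (Stability from a dual polynomial)** *Let the windows be $L$-Lipschitz and bounded in modulus by $\phi^\infty$ on $I$, and let $\sum_jb_j\phi_j$ be a dual polynomial of level $\bar f$. Choose $\psi_1,\dots,\psi_k$ among the windows, and set $A_{ii}=|\psi_i(t_i)|$ and $A_{il}=-|\psi_i(t_l)|$ for $l\ne i$. If every row sum of $A$ is at least $\kappa>0$, then every solution of Program (1) satisfies*
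$$\hat x(T_\epsilon^C)\le\frac{2\|b\|_2}{\bar f}\,\delta,\qquad|\hat x(T_{i,\epsilon})-a_i|\le R\sum_{l=1}^k(A^{-1})_{il}\le\frac R\kappa,$$
*where $R=2(1+\phi^\infty\|b\|_2/\bar f)\,\delta+\epsilon L\|\hat x\|_{TV}$.*

## 3. PROOFS

### 3.1. Factoring an exponential sum

For a finite signed measure $\mu$ on $[0,U]$, write $\mathcal L\mu(t)=\int e^{ut}\mu(\mathrm du)$. This is an entire function of $t$.

**Lemma 6. (Laguerre's factorization)** *Let $P(t)=\sum_{j=0}^nc_je^{u_jt}$, with real $c_j$ and $0\le u_0<\dots<u_n\le U$. Suppose that $P$ vanishes at real points $z_1,\dots,z_n$, listed with multiplicity. Then*
$$P(t)=\mathcal L\nu(t)\prod_{l=1}^n(z_l-t)$$
*for a measure $\nu$ of one sign on $[0,U]$.*

*Proof.* Say that $\mu$ has $r$ *blocks* if $[0,U]$ can be partitioned into $r$ consecutive intervals, possibly empty or degenerate, on each of which $\mu$ is non-negative or non-positive. The function $P$ is the transform of $\sum_jc_j\delta_{u_j}$, which has $n+1$ blocks. So it suffices to apply the following claim $n$ times.

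*If $\mu$ has $r+1\ge2$ blocks and $\mathcal L\mu(z)=0$ with $z$ real, then $\mathcal L\mu(t)=(z-t)\mathcal L\tilde\mu(t)$, where $\tilde\mu$ has $r$ blocks.*

Put $H(u)=\int_{[0,u]}e^{zv}\mu(\mathrm dv)$ and $\tilde\mu(\mathrm du)=e^{-zu}H(u)\,\mathrm du$. By Fubini's theorem and $\mathcal L\mu(z)=0$,
$$(z-t)\,\mathcal L\tilde\mu(t)=\int e^{zv}\big(e^{(t-z)v}-e^{(t-z)U}\big)\mu(\mathrm dv)=\mathcal L\mu(t).$$

Let $J_0,\dots,J_r$ be the blocks of $\mu$, and let $H_l$ be the integral of $e^{zv}\mu(\mathrm dv)$ over $J_0\cup\dots\cup J_{l-1}$. On $J_l$ the function $H$ moves monotonically from $H_l$ towards $H_{l+1}$, staying between them. Hence $J_l$ splits into a left part, where the values of $H$ are non-negative multiples of $H_l$, and a right part, where they are non-negative multiples of $H_{l+1}$.

Since $H_0=H_{r+1}=0$, the left part of $J_0$ and the right part of $J_r$ can be taken empty. Joining the right part of $J_{l-1}$ to the left part of $J_l$, for $l=1,\dots,r$, gives $r$ blocks for $\tilde\mu$. ∎

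### 3.2. Proof of Proposition 4

*Sizes of the parameters.* Property 4 gives $\sigma<\Delta\le1/2$. Property 3 and $\eta\le\sigma^2$ give $6\sigma^2\log(1/\sigma)\le1/4$. The left side increases on $(0,1/2]$ and exceeds $1/4$ at $0.15$. Therefore
$$h:=\eta/\sigma\le\sigma<0.15,\qquad\Delta>\sigma\sqrt{\log180}>2.27\,\sigma,\qquad k<1/(2\sigma).$$
In particular, the $2k+2$ centres that define $V$ are distinct.

*The coefficients.* Let $q\in V$ satisfy $q=q'=0$ on $T$. Write $q=b_1\phi_1+b_m\phi_m+w$, where
$$w(t)=\sum_{l=1}^k\Big[\alpha_l\,g(t-p_l)+\beta_l\,\frac{g(t-p_l)-g(t-p_l-\eta)}{h}\Big].$$
Put $B=|b_1|+|b_m|$, $M=\max_l\max(|\alpha_l|,|\beta_l|)$ and $G(u)=e^{-u^2}$. For each $i$ and $r\in\{0,1\}$, the mean value theorem gives
$$\sigma^rw^{(r)}(t_i)=\sum_{l=1}^k\big[\alpha_lG^{(r)}(u_l)+\beta_lG^{(r+1)}(v_l)\big],$$
with $u_l$ and $v_l$ within $2h<0.3$ of $(t_i-t_l)/\sigma$.

For $l=i$ these arguments lie in $[-0.3,0.3]$, where
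$$G\ge0.9,\qquad|G'|\le0.55,\qquad|G''|\ge1.45. \tag{9}$$
For $l\ne i$ they have modulus at least $1.97|i-l|$. The even functions $G,|G'|,|G''|$ decrease on $[1.97,\infty)$, and
$$2\sum_{n\ge1}|G^{(r)}(1.97n)|\le0.05,\ \ 0.2,\ \ 0.6\qquad\text{for } r=0,1,2. \tag{10}$$
Indeed, $n=1$ contributes less than $0.042$, $0.163$ and $0.559$, and the other terms together contribute less than $10^{-4}$. Consequently
$$|w(t_i)|\ge(0.9-0.55-0.05-0.2)M=M/10\qquad\text{if }M=|\alpha_i|,$$
$$\sigma|w'(t_i)|\ge(1.45-0.55-0.2-0.6)M=M/10\qquad\text{if }M=|\beta_i|.$$

On the other hand, $w$ cancels the value and slope of $b_1\phi_1+b_m\phi_m$ at $t_i$. Property 3 gives $\phi_1(t_i),\phi_m(t_i)\le\eta^3$, and $\sigma|g'|\le2g/\sigma$ on $[-1,1]$. Hence $M/10\le2\eta^3B/\sigma$. The coefficients of the $l$-th pair of windows are $\alpha_l+\beta_l/h$ and $-\beta_l/h$, so
$$\|b\|_1-B\le3kM/h\le60k\eta^2B\le30\sigma^3B\le B/2. \tag{11}$$

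By Property 3, at either endpoint of $I$ every window not centred there is at most $\eta^3$. Thus
$$\big|\,|q(0)|+|q(1)|-B\,\big|\le2\eta^3\|b\|_1\le B/4. \tag{12}$$
Together, (11) and (12) give $\|b\|_1\le\frac32B\le2(|q(0)|+|q(1)|)$. This proves (7). It also shows that the square linear system defining $q$ has trivial kernel, which proves existence and uniqueness.

*The lower bound.* First take $(f_0,f_1)=(1,0)$. Then
$$q(t)/g(t)=\sum_jb_j\,g(s_j)\,e^{2s_jt/\sigma^2}$$
is a sum of $2k+2$ exponentials with non-negative exponents. It has the $2k+1$ zeros $t_1,t_1,\dots,t_k,t_k,1$. Lemma 6 gives
$$q(t)=(1-t)\,g(t)\,\mathcal L\nu(t)\prod_i(t-t_i)^2,$$
with $\nu$ of one sign on $[0,2/\sigma^2]$. Setting $t=0$ yields $\mathcal L\nu(0)=\prod_it_i^{-2}\ge1$. So $\nu\ge0$, the function $\mathcal L\nu$ is non-decreasing, and $\mathcal L\nu\ge1$ on $I$. This is (8) for $(1,0)$.

The only property of the centres used here is that they are distinct points of $I$. The reflection $t\mapsto1-t$ therefore gives the case $(0,1)$, and linearity gives the general case. ∎

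### 3.3. Proof of Theorem 5

Let $q$ be the dual polynomial. By (2) and the Cauchy–Schwarz inequality,
$$\bar f\,\hat x(T_\epsilon^C)\le\int_Iq\,\mathrm d\hat x=\int_Iq\,\mathrm d(\hat x-x)\le2\|b\|_2\,\delta .$$
Put $e_l=\hat x(T_{l,\epsilon})-a_l$. The intervals $T_{l,\epsilon}$ are disjoint, so
$$\sum_l\psi_i(t_l)e_l=\int_I\psi_i\,\mathrm d(\hat x-x)-\int_{T_\epsilon^C}\psi_i\,\mathrm d\hat x-\sum_l\int_{T_{l,\epsilon}}\big(\psi_i-\psi_i(t_l)\big)\mathrm d\hat x .$$
The right side has modulus at most $R$. Hence $A|e|\le R\mathbf 1$ entrywise.

If $v_i$ is the largest entry of a vector $v$, then $(Av)_i\ge v_i\sum_lA_{il}$. So $Av\le0$ implies $v\le0$, which means that $A$ is invertible and $A^{-1}$ preserves entrywise order. Applying $A^{-1}$ to $A|e|\le R\mathbf 1\le(R/\kappa)A\mathbf 1$ finishes the proof. ∎

### 3.4. Proof of Theorem 3

Let $q\in V$ be the dual polynomial of an admissible triple, and define $F$ by (6). The sources are interior minima of $q$, so $q'=0$ on $T$. By (7), $\|b\|_2/\bar f\le F/4$.

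Apply Theorem 5 with $\psi_i(t)=g(t-p_i)$, $\phi^\infty=1$ and $L=1/\sigma$. By (9) and (10), the row sums of $A$ are at least $0.9-0.05$, so we may take $\kappa=1/2$. This gives (3) and (4).

To obtain (5), take $f_0=f_1=1$ in Proposition 4. By convexity of the exponential,
$$(1-t)\,g(t)+t\,g(1-t)\ge e^{-t(1-t)/\sigma^2}\ge e^{-1/(4\sigma^2)}\qquad(t\in I).$$
A point of $T_\epsilon^C$ is at distance at least $\epsilon$ from its nearest source, and at least $\Delta/2$ from every other source. By (8), the triple $(1,1,\bar f)$ is admissible with $\bar f=e^{-1/(4\sigma^2)}\epsilon^2(\Delta/2)^{2k-2}$. For this triple (6) becomes (5). ∎

## 4. SIZE OF THE STABILITY CONSTANT

Under slightly stronger hypotheses, Theorem 2 of [1] ends with the estimate
$$F<c_3\frac{k\,\bar C(1/\epsilon)}{\sigma^2}\Big[\frac{c_4}{\sigma^6(1-3\sigma^2)^2}\Big]^k. \tag{13}$$
Our constant (6) satisfies (13), with $c_3=8$ and $c_4=1$, for every $\bar C\ge(f_0+f_1)/\bar f$. In fact $F\le8\bar C$, so the other factors in (13) can be dropped.

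The quantity $\bar C$ is not defined in [1], but in [2, (61)]. We quote that definition from memory and have not rechecked it:
$$\bar C=\frac{(f_0^2+f_1^2+2f_0+2f_1+2)^{5/4}}{\bar f}.$$
Here $f_0,f_1,\bar f$ are the endpoint values and the level of the dual polynomial, with $f_0$ sufficiently large. This expression exceeds $(f_0+f_1)/\bar f$, so (13) follows. Nothing in Sections 2 and 3 depends on the quotation.

Such triples are indeed admissible whenever $f_1>\bar f$. Write $q=f_0Q_0+f_1Q_1$, where $Q_0,Q_1\ge0$ come from Proposition 4 with endpoint values $(1,0)$ and $(0,1)$. By continuity, $f_1Q_1\ge\bar f$ near $t=1$. On the rest of $T_\epsilon^C$, (8) bounds $Q_0$ away from zero, so $f_0Q_0\ge\bar f$ there for large $f_0$.

There is also a comparison that does not use the formula for $\bar C$. By (12), every dual polynomial in $V$ has $f_0+f_1\le\frac54B\le2\|b\|_2$. Thus (6) is at most $16\|b\|_2/\bar f$, and no estimate of the coefficients of these polynomials can improve on it by more than a universal factor.

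Finally, the exponential in (5) reflects a real loss of stability.

**Example 7. (A gap between samples)** Take $k=1$, and fix $t_1=\Delta\le1/2$, $\epsilon\le\Delta/2$, $\delta>0$ and an exponent $N\ge2$. Put $\eta=\sigma^N$ and take noise-free samples at $0,\ \Delta-\eta,\ \Delta,\ 1$. Conditions 1 hold for all small $\sigma$. One sample lies on the source, so any upper bound on the distance from the source to its nearest sample is also met.

The point $\tau=(1+\Delta)/2$ lies in $T_\epsilon^C$, and each of the four windows is at most $\theta=e^{-(1-\Delta)^2/(4\sigma^2)}$ there. Adding to $x$ an atom of mass $\delta/(2\theta)$ at $\tau$ therefore gives a solution of Program (1). Any constant valid in (4) must then satisfy
$$F\ge\tfrac12\,e^{(1-\Delta)^2/(4\sigma^2)}.$$

Since $\Delta$ can be arbitrarily small, the number $1/4$ in the exponent of (5) cannot be lowered. The example also shows that, for (13) to cover these configurations, $\bar C(1/\epsilon)$ must depend on $\sigma$ as well as on $\epsilon$. In (6) this dependence enters through the ratio $(f_0+f_1)/\bar f$, and (5) makes it explicit.
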